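# A short proof of the Hansen–Pitman theorem on prediction rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an exchangeable sequence in a space with measurable diagonal. Assume that the conditional law of each term, given its predecessors, is a mixture of point masses at those predecessors and a fixed diffuse probability measure. Hansen and Pitman showed that the mixing weights are then almost surely determined by the pattern of ties among the predecessors. This note deduces their theorem from one observation: any term is independent of the sequence that remains when all occurrences of its value are masked. The observation follows directly from the prediction rule, and no theory of exchangeable partitions is needed.

*Keywords:* Exchangeable sequence; Prediction rule; Species sampling; Conditional independence

## 1. Introduction

Exchangeability severely restricts the way in which a forecast can depend on past observations. In the urn scheme of Blackwell and MacQueen (1973), the term $X_{n+1}$ copies each of $X_1,\dots,X_n$ with probability $1/(n+\theta)$, and is otherwise drawn from a fixed distribution $\nu$. These probabilities take no account of where the observations lie. Hansen and Pitman (2000) showed that, for diffuse $\nu$, every exchangeable scheme that either repeats an old value or draws from $\nu$ has this feature.

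To state their result, let $(S,\mathscr S)$ be a measurable space whose diagonal belongs to $\mathscr S\otimes\mathscr S$, and let $\nu$ be a probability measure on $S$. Given an $S$-valued random sequence $(X_n)$, write $\tilde X_1,\tilde X_2,\dots$ for its distinct values in order of appearance, and $K_n$ for the number of them seen by time $n$. The *prediction rules* in question are

$$
\mathbb P(X_{n+1}\in B\mid X_1,\dots,X_n)=\sum_{j=1}^{K_n}p_{j,n}\,1(\tilde X_j\in B)+q_n\,\nu(B)
\qquad (n\ge 0,\ B\in\mathscr S), \tag{1}
$$

where the weights $p_{j,n},q_n\ge0$ may be any product-measurable functions of $(X_1,\dots,X_n)$. For $n=0$, the rule says that $X_1$ has law $\nu$. Call $\nu$ *diffuse* if it gives every point mass zero. The relation $X_l=X_m$ between indices $l$ and $m$ defines a random partition $\Pi$ of the positive integers, and a random partition $\Pi_n$ of $\{1,\dots,n\}$.

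**Theorem 1** (Hansen and Pitman, 2000, Theorem 1)**.** *If $(X_n)$ is exchangeable and satisfies* (1) *with $\nu$ diffuse, then for every $n$ the weights $q_n$ and $p_{j,n}$, $1\le j\le K_n$, agree almost surely with functions of $\Pi_n$.*

Section 2 gives a short proof. The same argument yields the following version for measures with atoms, which Hansen and Pitman state without a detailed proof. The necessary changes are given in Section 3.

**Proposition 2.** *If $(X_n)$ is exchangeable and satisfies* (1) *for an arbitrary probability measure $\nu$, then $q_n$ and $p_{j,n}$, $1\le j\le K_n$, agree almost surely with functions of $\Pi_n$ and the family of sets $\{m\le n:X_m=a\}$, indexed by the points $a$ with $\nu\{a\}>0$.*

Theorem 1 identifies the exchangeable solutions of (1), for diffuse $\nu$, with the *species sampling sequences* of Pitman (1996). In Pitman's definition, as in the later account of Lee et al. (2013), the weights are assumed to depend only on the class sizes of $\Pi_n$. Pitman describes both the admissible weights and the de Finetti representation of such sequences. For conditions under which a general prediction rule is exchangeable, see Fortini et al. (2000). None of these results is used below.

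The only earlier proof of Theorem 1 that I know is the original one. It shows that the distinct values are i.i.d. given the partition, by splitting them off one at a time. A value seen only once can be moved to the last position by exchangeability, where (1) gives its law. Values seen more often are treated by induction on the size of their class, each step comparing a partition of $\{1,\dots,n\}$ with all its extensions to $\{1,\dots,n+1\}$. The conclusion about the weights is then drawn from a construction theorem of Pitman (1996).

I take from that proof the plan of treating one value at a time and the device of moving it to the last position. The simplification comes from *masking* the value. Adjoin to $S$ a measurable point $*\notin S$, and define the sequence $Y^{(i)}$ by

$$
Y^{(i)}_m:=\begin{cases}X_m&\text{if }X_m\ne X_i,\\ *&\text{if }X_m=X_i.\end{cases} \tag{2}
$$

For example, if $(X_n)=(a,b,a,c,b,\dots)$, then $Y^{(2)}=(a,*,a,c,*,\dots)$. The masked sequence retains the whole partition and all the other values. Yet its $\sigma$-field is generated by events that only ever require $X_i$ to *differ* from other terms, and these are the events to which (1) applies directly. Repeated values therefore need no separate treatment. The induction on class size, the sum over extensions and the construction theorem all drop out.

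Deleting a class is a familiar operation on exchangeable partitions; see Gnedin et al. (2010). There, independence under deletion singles out special families of partitions. In (2) the class is kept, and only its value is hidden.

## 2. Proof of Theorem 1

Assume the hypotheses of Theorem 1. The right side of (1) is a kernel, so (1) also applies to sets that depend product-measurably on $X_1,\dots,X_n$. Since $\nu$ vanishes on finite sets,

$$
\mathbb P\bigl(X_{n+1}\in B\setminus\{X_1,\dots,X_n\}\mid X_1,\dots,X_n\bigr)=q_n\,\nu(B), \tag{3}
$$

$$
\mathbb P\bigl(X_{n+1}=\tilde X_j\mid X_1,\dots,X_n\bigr)=p_{j,n}\quad\text{on }\{j\le K_n\}. \tag{4}
$$

Thus the weights are conditional probabilities, given $X_1,\dots,X_n$, of events determined by $\Pi$. So it is enough to prove that

$$
\Pi\text{ and }(X_1,\dots,X_n)\text{ are conditionally independent given }\Pi_n. \tag{5}
$$

Recall that independence from a $\sigma$-field need only be checked on a generating family of events that is closed under finite intersections (Billingsley, 1995, Theorem 4.2).

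**Lemma 3.** *For each $i$, the term $X_i$ is independent of the masked sequence $Y^{(i)}$.*

**Proof.** For a finite set $I$ of indices other than $i$, and measurable sets $B_m\subseteq S$, consider the event

$$
G:=\{Y^{(i)}_m\in B_m\text{ for all }m\in I\}=\{X_m\in B_m\text{ and }X_m\neq X_i\text{ for all }m\in I\}.
$$

These events are closed under finite intersections. They generate $\sigma(Y^{(i)})$, because $Y^{(i)}_i$ is constant and $\{Y^{(i)}_m=*\}$ is the complement of $\{Y^{(i)}_m\in S\}$. It therefore suffices to show that $X_i$ is independent of each such $G$. By exchangeability we may take $I=\{1,\dots,n\}$ and $i=n+1$, for some $n\ge0$. Then (3) gives

$$
\mathbb P(\{X_i\in B\}\cap G)=\nu(B)\;\mathbb E\bigl[q_n\,1(X_1\in B_1,\dots,X_n\in B_n)\bigr]. \tag{6}
$$

Taking $B=S$ shows that the expectation equals $\mathbb P(G)$. Since $X_i$ has law $\nu$, this is the required independence. $\square$

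**Proof of (5).** Condition on an event $\{\Pi_n=\pi\}$ of positive probability, and let $i_1,\dots,i_k$ be the least elements of the classes of $\pi$. Masking neither creates nor destroys ties, so $\Pi$ is a measurable function of $Y^{(i_j)}$ for each $j$. In particular the conditioning event lies in $\sigma(Y^{(i_j)})$, so $X_{i_j}$ remains independent of $Y^{(i_j)}$ after conditioning. On this event the terms $X_{i_l}$ with $l\ne j$ are unmasked in $Y^{(i_j)}$. Hence, given $\Pi_n=\pi$, each member of the list

$$
\Pi,\ X_{i_1},\ \dots,\ X_{i_k}
$$

is independent of its predecessors taken together, and so the members are mutually independent. As $\pi$ and $(X_{i_1},\dots,X_{i_k})$ determine $(X_1,\dots,X_n)$, this proves (5), and with it Theorem 1. $\square$

## 3. Proof of Proposition 2

Let $S_0$ be the complement of the countable set $\{a:\nu\{a\}>0\}$. Put $Z_m:=*$ if $X_m\in S_0$, and $Z_m:=X_m$ otherwise. The claim is that the weights are almost surely functions of $T_n:=(\Pi_n,Z_1,\dots,Z_n)$, which takes countably many values. If $\nu(S_0)=0$, then $Z_m=X_m$ almost surely and the claim is trivial. So assume $\nu(S_0)>0$.

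Formula (3), and hence (6), still holds for $B\subseteq S_0$. Comparing (6) with its case $B=S_0$ gives

$$
\mathbb P(\{X_i\in B\}\cap G)=\frac{\nu(B)}{\nu(S_0)}\,\mathbb P(\{X_i\in S_0\}\cap G).
$$

So $X_i$ and $Y^{(i)}$ are independent given $\{X_i\in S_0\}$. On that event no atom is masked, so $Y^{(i)}$ determines $T_{n+1}$.

Now condition on an event $\{T_n=t\}$ of positive probability. Let $i_1,\dots,i_k$ be the least elements of those classes whose values, according to $t$, lie in $S_0$. For each $j$, the conditioning event is the intersection of $\{X_{i_j}\in S_0\}$ with an event in $\sigma(Y^{(i_j)})$. As in the proof of (5), it follows that $T_{n+1},X_{i_1},\dots,X_{i_k}$ are independent given $T_n=t$. The values of the other classes are specified by $t$. Hence $T_{n+1}$ and $(X_1,\dots,X_n)$ are conditionally independent given $T_n$.

By (1), for $j\le K_n$,

$$
\begin{aligned}
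q_n\,\nu(S_0)&=\mathbb P\bigl(X_{n+1}\in S_0\setminus\{X_1,\dots,X_n\}\mid X_1,\dots,X_n\bigr),\\
p_{j,n}+q_n\,\nu\{\tilde X_j\}&=\mathbb P\bigl(X_{n+1}=\tilde X_j\mid X_1,\dots,X_n\bigr).
\end{aligned}
$$

Both events on the right are determined by $T_{n+1}$, so both left sides are almost surely functions of $T_n$. Since $\nu(S_0)>0$ and $\nu\{\tilde X_j\}$ is a function of $T_n$, the same holds for $q_n$ and $p_{j,n}$. $\square$

## References

Billingsley, P., 1995. Probability and Measure, 3rd ed. Wiley, New York.

Blackwell, D., MacQueen, J.B., 1973. Ferguson distributions via Pólya urn schemes. Ann. Statist. 1, 353–355.

Fortini, S., Ladelli, L., Regazzini, E., 2000. Exchangeability, predictive distributions and parametric models. Sankhyā Ser. A 62, 86–109.

Gnedin, A., Haulk, C., Pitman, J., 2010. Characterizations of exchangeable partitions and random discrete distributions by deletion properties. In: Bingham, N.H., Goldie, C.M. (Eds.), Probability and Mathematical Genetics. Cambridge University Press, Cambridge. arXiv:0909.3642.

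Hansen, B., Pitman, J., 2000. Prediction rules for exchangeable sequences related to species sampling. Statist. Probab. Lett. 46, 251–256.

Lee, J., Quintana, F.A., Müller, P., Trippa, L., 2013. Defining predictive probability functions for species sampling models. Statist. Sci. 28, 209–222.

Pitman, J., 1996. Some developments of the Blackwell–MacQueen urn scheme. In: Ferguson, T.S. et al. (Eds.), Statistics, Probability and Game Theory: Papers in Honor of David Blackwell. IMS Lecture Notes–Monograph Series, Vol. 30. Institute of Mathematical Statistics, Hayward, CA, pp. 245–267.
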